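# Posterior Model Consistency at the Exact Signal Threshold in Additive Models with Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with its exact constant, the smallest signal at which the active components of an ultrahigh-dimensional additive model can be identified when the covariates form a stationary mixing sequence. An explicit Gaussian mixture prior gives posterior model consistency above this threshold. It does not use the smoothness, the error variance or the joint law of the covariates. Below the threshold every selection method fails for some true model. Dependence leaves the threshold unchanged when the mixing coefficients sum to at most $1/2$, and the value $1/2$ cannot be increased. For Markov designs the threshold solves an explicit equation. Under a single eigenvalue condition, without stationarity or mixing, the same prior is consistent at a signal of the same order.

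## 1. Introduction

Consider $n$ independent observations from the additive model

$$Y_i=\sum_{j=1}^p f_j(X_{ji})+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_j\in[0,1]$, $Ef_j(X_j)=0$ and $p\ge n$. Only $s$ components are nonzero, and their Fourier series, truncated after $k$ terms, have squared error $O(k^{-a})$. Let $\theta_n$ be the least $L^2$ norm of a nonzero component. We ask how small $\theta_n$ can be if the posterior probability of the true model is to tend to one.

On the frequentist side, [8, 15] proved selection consistency of penalized methods. Exact constants are known in the Gaussian white noise model, where the components are orthogonal. Ingster and Stepanova [9] and Butucea and Stepanova [4] found them for known Sobolev smoothness $a/2$ and $\log p=o(n^{1/(a+1)})$. See [17] for interactions and [3] for groups of normal means. For dependent covariates the closest result is due to Wahl [19]. With $s$ and $a$ known, and under a sample size condition, his method succeeds when $\theta_n^2$ exceeds a sufficiently large multiple of
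$$n^{-1}\log p+s^{1/(2a+1)}\big(n^{-1}\sqrt{\log p}\big)^{2a/(2a+1)}.$$

On the Bayesian side, Shang and Li [16, Theorem 3.2] proved posterior model consistency for a spike-and-slab prior on models of size at most $t$. Their assumptions force $\theta_n^2\gg\max\{n^{-a/(a+2)},\,n^{-1}t\log p\}$. They verified their design condition for stationary covariates whose $\rho$-mixing coefficients sum to less than $1/2$. Later work gives contraction rates and further sufficient conditions for selection [1, 20]. We know of no exact threshold for (1.1) with dependent covariates, for Bayesian or other methods.

This paper finds that threshold and a posterior that attains it. The threshold depends on the design, because neighboring components can partly cancel. Our result allows $\log p$ to be smaller than, comparable to, or larger than $n^{1/(a+1)}$. A second theorem keeps only one of the three eigenvalue conditions of [16], and gives consistency when $\theta_n^2$ is a large multiple of $n^{-1}\log p+(n^{-1}\sqrt{\log p})^{2a/(2a+1)}$. For $a=4$ and $\log p=n^{1/10}$, the requirement on $\theta_n^2$ falls from more than $n^{-2/3}$ to order $n^{-38/45}$.

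Several ingredients have precedents. Projecting a prior onto a submodel is studied in [5, 7], and priors favoring neighboring variables in [13]. Cancellation within small clusters is central to the analysis of linear models in [11], and norms of partial sums of components appear in [19]. Weighted chi-square statistics and their least favorable priors come from minimax testing [6, 10]. The new device is a prior that is closed under both projection and extension of models. It converts evidence against each false model into a bound on their total posterior odds (Lemma 1).

Section 2 describes the prior, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. A Bayesian Size-Control Model with Projected Slabs

We first fix notation. A model is a set $\gamma\subset\{1,\dots,p\}$. Let $\{\varphi_{jl}\}_{l\ge1}$ be an orthonormal basis of the centered square integrable functions of $X_j$. As in [16], this basis is given. Put $Z_j=(\varphi_{jl}(X_{ji}))_{i\le n,\,l\le m}$ and $Z_\gamma=(Z_j)_{j\in\gamma}$. Let $P_\gamma$ be the projection onto the column space of $Z_\gamma$, and $d_\gamma$ its rank. The data are denoted by $\mathbf D_n$.

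The hyperparameters are a truncation level $m$, a size bound $t$, an integer penalty $\Lambda\ge\log n$, and a fixed $\nu>0$. We require $tm\le n/2$ and $2(2t+1)(1+\log p)\le n$. All candidate models have size at most $t$. The hierarchy is

$$Y\mid\gamma,\beta_\gamma,\sigma^2\sim N(Z_\gamma\beta_\gamma,\sigma^2I),\qquad Z_\gamma\beta_\gamma\mid\gamma,S,\sigma^2\sim N(0,\sigma^2S),\qquad \sigma^{-2}\sim\chi^2_\nu .\tag{2.1}$$

Shang and Li take $S=Z_\gamma\Sigma_\gamma Z_\gamma^T$ with $\Sigma_\gamma$ diagonal. We instead give $(\gamma,S)$ a prior, independent of $\sigma$, built from a Markov chain.

Let $\mathcal W$ be the set of nonincreasing sequences $(w_1,\dots,w_m)$ with values in $\{n^{i/\Lambda}:i=-\Lambda,\dots,\Lambda\}$ that are constant on each block $\{l:n^{i/\Lambda}\le l<n^{(i+1)/\Lambda}\}$. There are at most $\Lambda$ blocks, so $|\mathcal W|\le\binom{3\Lambda}{\Lambda}\le8^\Lambda$.

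The chain starts at $(\emptyset,0)$. A move from $(\gamma,S)$ has three steps.

*Choosing a model.* Select $\gamma'\ne\gamma$ with probability

$$q(\gamma,\gamma')=n^{-2|\gamma\triangle\gamma'|}\max\prod_{i=1}^{|A|}\frac1{\operatorname{dist}\big(j_i,\{0\}\cup\gamma\cup\{j_1,\dots,j_{i-1}\}\big)},\tag{2.2}$$

where the maximum is over orderings $j_1,j_2,\dots$ of $A=\gamma'\setminus\gamma$. With the remaining probability the chain stops. Each factor in the product sums over $j_i$ to at most $2(2t+1)(1+\log p)\le n$. Hence $\sum_{\gamma'}q(\gamma,\gamma')\le\sum_{k+b\ge1}n^{-k-b}\le1/2$.

*Adding variables.* Put $\tilde Z=n^{-1/2}(I-P_\gamma)Z_A$ and $D=\tilde Z(\tilde Z^T\tilde Z)^{+}$, with $+$ the Moore–Penrose inverse. With probability $1/2$ each, take

$$Q=DWD^T\qquad\text{or}\qquad Q=g\,(P_{\gamma\cup\gamma'}-P_\gamma).\tag{2.3}$$

Here $W=\operatorname{diag}(w_{jl})$, and the sequences $w_j$, $j\in A$, are independent and uniform on $\mathcal W$. The variable $1/(1+g)$ is uniform on $(0,1)$, which is a hyper-$g$ prior [14]. If $A=\emptyset$, then $Q=0$.

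*Projecting.* Draw a standard Cauchy variable $\xi$, with positive and negative parts $\xi_\pm$. Move to $(\gamma',S')$, where

$$S'=P_{\gamma'}\big\{e^{\xi_+}(P_\gamma+S)+e^{\xi_-}(I-P_\gamma+Q)\big\}P_{\gamma'}-P_{\gamma'} .\tag{2.4}$$

Since $S'\succeq P_{\gamma'}(S+Q)P_{\gamma'}$, induction shows that each slab covariance is positive definite on the column space of its model.

Let $\mu$ be the expected occupation measure of the chain. Its mass is at most 2. The prior of $(\gamma,S)$ is $e^{-\Lambda|\gamma|}\mu$, normalized. Like a $g$-prior, it depends on the covariates but not on $Y$. Integration gives

$$p(\gamma\mid\mathbf D_n)\propto e^{-\Lambda|\gamma|}\int\det(I+S)^{-1/2}\big\{1+Y^T(I+S)^{-1}Y\big\}^{-(n+\nu)/2}\mu(\gamma,dS).$$

## 3. Main Results

Let $\gamma^0$ be the true model, of size $s\ge1$. The errors are $N(0,\sigma_0^2)$ and independent of the covariates. The active components $f_j^0=\sum_l\beta^0_{jl}\varphi_{jl}$ satisfy the smoothness condition of [16],

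$$\sum_{l>k}(\beta_{jl}^0)^2\le C_\beta k^{-a}\qquad(k\ge1).\tag{3.1}$$

The constants $a>1$, $C_\beta$ and $\sigma_0$ are fixed and unknown. The model and its components may vary arbitrarily with $n$, so the consistency results are uniform. Put $\theta_n=\min_{j\in\gamma^0}\|f_j^0\|$ and

$$R=\frac{nC_\beta}{\sigma_0^2},\qquad N=\Big(1+\frac1a\Big)(aR)^{1/(a+1)},\qquad\Psi(x)=\int_0^{x}\frac{dy}{1+(N/y)^{1+1/a}}.\tag{3.2}$$

Set $\Psi(x)=0$ for $x\le0$. The function $\Psi$ is convex, nondecreasing and 1-Lipschitz.

### 3.1. Mixing Designs

In this subsection $(X_j)_{j\ge1}$ is a fixed stationary sequence with a common, uniformly bounded basis $\{\varphi_l\}$. Let $\Gamma_r=(E\varphi_l(X_1)\varphi_{l'}(X_{1+r}))_{l,l'}$, viewed as an operator on $\ell^2$. Its norm $\rho(r)$ is the mixing coefficient used in [16].

**Assumption A.1.** Each $\Gamma_r$ is compact, $\sum_r\rho(r)<\infty$, and there is $\kappa\in(0,1]$ such that $E\{\sum_jg_j(X_j)\}^2\ge\kappa\sum_j\|g_j\|^2$ for all finite families of centered functions.

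**Assumption A.2.** We have $t\ge\max\{s,1/\kappa\}$, $\Lambda=o(\log p)$, and
$$\log n+\frac{t^2m\log^2p}{n}+\frac{t^2m^2}{n}+ntm^{-a}=o(\Lambda).$$

Compactness is a standard condition in additive modeling [2]. It holds if the marginal density is bounded below and the bivariate densities are square integrable.

**Proposition 3.1.** *Suppose each $\Gamma_r$ is compact. Then Assumption A.1 holds if $\sum_r\rho(r)<1/2$, or if $(X_j)$ is a Markov chain with $\rho(1)<1$.*

As an example for Assumption A.2, let $\log p=n^\zeta$ with $0<\zeta<1$, and $s\le t=\lceil n^\tau\rceil$ with $\tau>0$. Take
$$\Lambda=\Big\lceil\frac{\log p}{\sqrt{\log n}}\Big\rceil,\qquad m=\Big\lfloor\frac1{\log n}\min\Big\{\frac{\sqrt{n\log p}}t,\frac n{t^2\log p}\Big\}\Big\rfloor .$$
These choices do not involve $a$. The assumption holds if
$$1+\tau-\zeta<a\min\{(1+\zeta)/2-\tau,\ 1-\zeta-2\tau\}.$$
For small enough $\tau$, this covers every $\zeta$ when $a\ge2$, and every $a>1$ when $\zeta\ge1/3$.

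We now define the threshold. For a finite nonempty set $J$ and centered functions $g=(g_j)_{j\in J}$, put

$$\Phi(x;J,g)=E\Big\{\sum_{j\in J}g_j(X_j)\Big\}^2+\sum_{j\in J}\Psi\big(x-\|g_j\|^2\big),\qquad\Phi(x)=\inf_{J,g}\Phi(x;J,g).\tag{3.3}$$

This describes the best way to hide a set of components, each of squared norm $\sigma_0^2x/n$. The parts $g_j$ are chosen to cancel one another, and the remaining energy is spread over many frequencies.

Since $\kappa y+\Psi(x-y)\ge\kappa\Psi(x)$ for $y\ge0$, we have $\Phi(x;J,g)\ge\kappa|J|\Psi(x)$. A singleton with $g=0$ gives $\Psi(x)$, so the infimum may be restricted to $|J|\le1/\kappa$. Rescaling $g$ and using $c\Psi(y)\le\Psi(cy)\le c^3\Psi(y)$, we obtain

$$\kappa\Psi\le\Phi\le\Psi,\qquad c\,\Phi(x)\le\Phi(cx)\le c^3\Phi(x)\quad(c\ge1).\tag{3.4}$$

There is therefore a unique $x_n$ with

$$\Phi(x_n)=2\log p,\tag{3.5}$$

and $2\log p\le x_n\le N+4\kappa^{-1}\log p$.

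**Theorem 3.2.** *Let Assumptions A.1 and A.2 hold, and fix $\varepsilon\in(0,1)$.*

*(i) If $n\theta_n^2/\sigma_0^2\ge(1+\varepsilon)x_n$, then $p(\gamma^0\mid\mathbf D_n)\to1$ in probability.*

*(ii) Let $\hat\gamma$ be any selection rule, possibly randomized, which may use $a$, $C_\beta$, $\sigma_0$ and the law of the covariates. There are true models satisfying (3.1), $s\le1/\kappa$ and $n\theta_n^2/\sigma_0^2\ge(1-\varepsilon)x_n$ for which $P(\hat\gamma=\gamma^0)\to0$.*

Part (ii) applies to a draw from any posterior, so no prior improves on part (i). Neither part bounds the size of the large components. The next result evaluates the threshold. Define
$$\kappa_*=\inf\Big\{E\Big\{\sum_{j\in J}g_j(X_j)\Big\}^2:\ J\ne\emptyset\text{ finite},\ \|g_j\|\ge1\text{ for all }j\in J\Big\}.$$

**Proposition 3.3.** *Let Assumption A.1 hold.*

*(i) If $\sum_r\rho(r)\le1/2$, then $\Phi=\Psi$, as for independent covariates. For each $c>1/2$ there is a design satisfying Assumption A.1 with $\sum_r\rho(r)<c$ and $\kappa_*<1$.*

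*(ii) For a Markov chain with $\rho=\rho(1)$, we have $\kappa_*=\min\{1,2(1-\rho)\}$ and*
$$\Phi(x)=\min\Big\{\Psi(x),\ 2\int_0^x\min\{\Psi'(y),1-\rho\}\,dy\Big\}.$$

*(iii) If $\log p=o(n^{1/(a+1)})$, then $x_n\sim\{(4+2/a)N^{1+1/a}\log p\}^{a/(2a+1)}$. If $n^{1/(a+1)}=o(\log p)$, then $x_n\sim2\log p/\kappa_*$.*

For instance, take a Markov design in the second regime of (iii). The critical value of $\theta_n^2$ is $2\sigma_0^2\log p/n$ for $\rho\le1/2$, and $\sigma_0^2\log p/\{n(1-\rho)\}$ for $\rho>1/2$.

### 3.2. General Designs

We now drop stationarity, mixing, compactness and boundedness of the basis.

**Assumption B.1.** There is $\kappa\in(0,1]$ such that, with probability tending to one,
$$n^{-1}Z_{\gamma^0\setminus\gamma}^T(I-P_\gamma)Z_{\gamma^0\setminus\gamma}\succeq\kappa I\quad\text{whenever }|\gamma|\le t\text{ and }\gamma^0\not\subset\gamma .$$

**Assumption B.2.** We have $s\le t$, $t\log p+s\Lambda=o(n)$ and $ns^2m^{-a}=o(\Lambda)$.

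**Theorem 3.4.** *Let Assumptions B.1 and B.2 hold. There is a constant $C_0=C_0(\kappa,a,C_\beta,\sigma_0)$ such that $p(\gamma^0\mid\mathbf D_n)\to1$ in probability whenever*

$$\Lambda\ge C_0\Big(\log p+\frac{s^2m^2}n\Big),\qquad\theta_n^2\ge C_0\Big\{\frac\Lambda n+\Big(\frac{\sqrt\Lambda}n\Big)^{2a/(2a+1)}\Big\}.\tag{3.6}$$

When $\Lambda\asymp\log p$, the signal in (3.6) has the order of the threshold in Theorem 3.2.

To compare with [16], suppose the assumptions of its Theorem 3.2 hold and $t^2m^2=O(n)$. The latter is weaker than the growth condition in its Proposition 3.1. Take $\Lambda=\lceil m\log(1+n\bar\phi_n)\rceil$, where $\bar\phi_n$ is the largest slab scale there. Assumption A.3 of [16] gives
$$\log p+ns^2m^{-a}=o(\Lambda),\quad t\log p=o(n),\quad m+s\Lambda=o(n\min\{1,\theta_n^2\}),\quad m^{-a}=o(\theta_n^2).$$
The last two relations imply $n\Lambda^a=o\{(n\theta_n^2)^{2a+1}\}$. Thus Assumptions B.1, B.2 and (3.6) hold, and Theorem 3.4 covers all these cases.

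## 4. Conclusions

For the mixing designs of Section 3.1, equation (3.5) gives the exact signal strength needed for selection. One posterior attains it, whatever the smoothness, the noise level and the dependence within the stated assumptions. Under an eigenvalue condition alone, the same construction attains the same order.

The prior differs from that of [16], and we make no claim about efficient sampling. The exact constant is proved only under Assumption A.2, which excludes polynomial $p$ and excludes $a<2$ when $\log p$ grows slowly.

## 5. Appendix: Proofs

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or $\gamma$. Put $\psi(v)=v-\log(1+v)$. Then $\psi(v)\le v^2$ for $v\ge-1/2$, $\psi(v)\ge v^2/(2+2v)$ for $v\ge0$, and $\psi(-\alpha)\ge\alpha^2/2$ for $0\le\alpha<1$.

Let $e$ be a standard normal vector, $u$ a fixed vector, $F$ a fixed matrix and $y>0$. Each of the following fails with probability at most $2\exp(-y)$:

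$$|\chi_d^2-d|\le2\sqrt{dy}+2y,\tag{5.1}$$
$$\|F^Te\|\le\|F\|_{HS}+\|F\|\sqrt{2y},\tag{5.2}$$
$$\|u+F^Te\|^2-\|F\|_{HS}^2\ge\|u\|^2-2\sqrt{y\,(\|F^TF\|_{HS}^2+2\|Fu\|^2)}.\tag{5.3}$$

The first is from [12, Lemma 1], and the second is Gaussian concentration. For the third, diagonalize $F^TF$ and apply Chernoff's bound with the scalar inequality
$$\log E\exp[-r\{(u+fe)^2-u^2-f^2\}]\le r^2(f^4+2f^2u^2),\qquad r\ge0 .$$

In Lemmas 1–3 the design is fixed. Write $Y=Z_{\gamma^0}\beta^0+\eta+\sigma_0e$, where $\eta$ is the truncation error. Let $P_*$ be the law of $Y$ with $\eta$ removed. For $\gamma\ne\gamma^0$ put
$$A=\gamma^0\setminus\gamma,\quad B=\gamma\setminus\gamma^0,\quad T=\gamma\cup\gamma^0,\quad k=|A|,\quad b=|B|.$$
Define $\operatorname{cost}(\gamma)\in[0,k\log p]$ by $q(\gamma,\gamma^0)=n^{-2(k+b)}\exp\{-\operatorname{cost}(\gamma)\}$. With $Q$ drawn as in the move from $\gamma$ to $\gamma^0$, define

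$$\mathrm{BF}(Q)=\det(I+Q)^{-1/2}\exp\Big\{\frac{Y^TQ(I+Q)^{-1}Y}{2\sigma_0^2}\Big\},\qquad\mathrm{BF}_\gamma=E_Q\mathrm{BF}(Q),$$
$$\mathrm{RSS}_\gamma=\frac{\|(I-P_\gamma)Y\|^2}{\sigma_0^2},\qquad U_\gamma=\log\mathrm{BF}_\gamma-\max_{n'}\frac{n'}2\psi\Big(\frac{\mathrm{RSS}_\gamma}{n'}-1\Big).$$

Here $n'$ takes the two values $n-d_\gamma$ and $n-d_\gamma+d_{\gamma^0}$.

**Lemma 1.** *Let $V_\gamma=U_\gamma+\log q(\gamma,\gamma^0)+\Lambda(b-k)$. Then*
$$E_*\sum_{\gamma\ne\gamma^0}\exp(V_\gamma)\frac{p(\gamma\mid\mathbf D_n)}{p(\gamma^0\mid\mathbf D_n)}\le Cn,$$
*where $C$ depends only on $\nu$ and $\sigma_0$.*

*Proof.* Let $\mathcal N(y;\Omega)$ be the centered Gaussian density on the range of $\Omega$, evaluated at the projection of $y$ onto that range. We shall use

$$\mathcal N(y;r\Omega)\ge r^{-\operatorname{rank}(\Omega)/2}\mathcal N(y;\Omega),\qquad r\ge1.\tag{5.4}$$

Let $\pi$ be the prior of $\sigma$, and put
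$$L_\gamma(y)=\iint\mathcal N(y;\sigma^2(I+S))\,\pi(d\sigma)\mu(\gamma,dS).$$
Then $p(\gamma\mid\mathbf D_n)\propto e^{-\Lambda|\gamma|}L_\gamma(Y)$. Write $P_0=P_{\gamma^0}$ and $d_0=d_{\gamma^0}$. Let $\pi'$ be the restriction of $\pi$ to $\sigma_0^2\le\sigma'^2\le\sigma_0^2(1+1/n)$. Its mass is at least $c/n$. On tuples $(\gamma,S,Q,\sigma,\sigma')$ with $\gamma\neq\gamma^0$, consider the finite measure
$$d\mathfrak m=q(\gamma,\gamma^0)\min\{1,\sigma/\sigma_0\}^{d_0}\,\mu(\gamma,dS)\,\mathrm{Law}(dQ)\,\pi(d\sigma)\,\pi'(d\sigma').$$
With $\Omega=\sigma^2(P_\gamma+S)+\sigma'^2(I-P_\gamma+Q)$, set
$$h(y)=\int\mathcal N(y;\Omega)\,d\mathfrak m,\qquad h_0(y)=\int\mathcal N(y;P_0\Omega P_0)\,d\mathfrak m .$$
Thus $h_0$ is the marginal of $h$ on the range of $P_0$.

We first bound $L_{\gamma^0}$ below. The measure $\mu$ dominates its image under one move of the chain. In $L_{\gamma^0}$, call the error scale $\sigma'$, restrict it to the support of $\pi'$, and substitute $\sigma^2=\sigma'^2e^\xi$. The prior density of $\log\sigma^2$ decays at least exponentially in both directions. It is therefore at most a constant times the Cauchy density of $\xi$. By (2.4),
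$$\sigma'^2(I+S')=e^{\xi_-}P_0\Omega P_0+\sigma'^2(I-P_0).$$
Also $e^{-\xi_-d_0/2}\ge e^{-1/2}\min\{1,\sigma/\sigma_0\}^{d_0}$. Applying (5.4) to both summands gives
$$L_{\gamma^0}(y)\ge c\,h_0(y)\,\mathcal N(y;\sigma_0^2(I-P_0)).$$
Under $P_*$ the last factor is the density of $(I-P_0)Y$, which is independent of $P_0Y$. Integrating over $(I-P_0)Y$ yields

$$E_*\{h(Y)/L_{\gamma^0}(Y)\}\le C.\tag{5.5}$$

We next bound $h$ below. Put $r=\sigma_0^2/\sigma^2$. Factor the density along $P_\gamma$ and $I-P_\gamma$, and use (5.4) to replace $\sigma'$ by $\sigma_0$. This gives
$$\mathcal N(Y;\Omega)\ge e^{-1/2}\,\mathcal N(Y;\sigma^2(I+S))\,\mathrm{BF}(Q)\,r^{-(n-d_\gamma)/2}\exp\{(r-1)\mathrm{RSS}_\gamma/2\}.$$
After multiplication by $\min\{1,r^{-d_0/2}\}$, the power of $r$ is $-n'/2$ for one of the two values of $n'$. Moreover,
$$\inf_{r>0}r^{-n'/2}\exp\{(r-1)\mathrm{RSS}_\gamma/2\}=\exp\Big\{-\frac{n'}2\psi\Big(\frac{\mathrm{RSS}_\gamma}{n'}-1\Big)\Big\}.$$
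Hence $h(Y)\ge(c/n)\sum_{\gamma\ne\gamma^0}q(\gamma,\gamma^0)\exp(U_\gamma)L_\gamma(Y)$. Combine this with (5.5). ∎

Put $\ell=\log p+\Lambda$. The next two lemmas use an auxiliary sequence $z=z_n$ and the conditions

$$\log n\le z\le\Lambda,\qquad s^2m^2+t(m+\log p)\log p\le nz,\qquad t\log p+s\Lambda=o(n).\tag{5.6}$$

These imply $s(m+\ell)=o(n)$.

**Lemma 2.** *Assume (5.6) and $\|\eta\|^2\le\sigma_0^2z/2$. Suppose there are constants $c_1,C_1>0$ such that, with $P_*$-probability at least $1-Ce^{-z}$, every $\gamma$ with $k\ge1$ satisfies*

$$\log\mathrm{BF}_\gamma\ge\operatorname{cost}(\gamma)+k(2\Lambda+c_1\ell)-C_1(k+b)z.\tag{5.7}$$

*There is $C_2$, depending only on $C_1$, such that $\Lambda\ge C_2z$ implies $p(\gamma^0\mid\mathbf D_n)\to1$ in probability.*

*Proof.* Under $P_*$ we have $\mathrm{RSS}_T=\|e\|^2-e^TP_Te$. Apply (5.1) to the first term with $y=z$, and to the second with $y=z+2b\log p$. Take a union bound over $B$. Since $d_T\le2tm$ and $|n'-(n-d_T)|\le2sm$, with probability at least $1-Ce^{-z}$ all the differences $\Delta=\mathrm{RSS}_T-n'$ satisfy
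$$\Delta^2\le C\{nz+tm(z+b\log p)+(z+b\log p)^2+s^2m^2\}.$$
By (5.6), $\Delta^2\le C(1+b)nz$ and $\Delta=o(n)$, uniformly in $\gamma$. Note that $n'\ge n/2$.

Put $G=\mathrm{RSS}_\gamma-\mathrm{RSS}_T$ and $u_0=k(m+\ell)$. Let $C_3$ be a large absolute constant.

*Case 1: $G\le C_3u_0$.* This includes $k=0$, for which $\mathrm{BF}_\gamma=1$. The bound $\psi(v)\le v^2$ gives
$$U_\gamma\ge\log\mathrm{BF}_\gamma-\max_{n'}(G+\Delta)^2/n\ge\log\mathrm{BF}_\gamma-C(1+b)z-Ck\ell\,(s\ell/n).$$
The last term is at most $c_1k\ell$ for large $n$.

*Case 2: $G=\omega u_0$ with $\omega>C_3$.* Use the second choice in (2.3), restricted to $1/(2\omega)\le1/(1+g)\le1/\omega$. The rank of $P_T-P_\gamma$ is at most $u_0$, so
$$\log\mathrm{BF}_\gamma\ge G/2-2u_0\log(2\omega).$$
For large $n$ we have $\mathrm{RSS}_T\le2n$ and $n\ge16u_0$. Therefore
$$\frac G2-\frac{n'}2\psi\Big(\frac{G+\Delta}{n'}\Big)=\frac{n'}2\log\Big(1+\frac G{\mathrm{RSS}_T}\Big)-\frac{n'}2\psi\Big(\frac\Delta{n'}\Big)\ge4u_0\log\Big(1+\frac\omega{32}\Big)-\frac{\Delta^2}n.$$
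Here we used that $y\log(1+G/(2y))$ increases with $y$. If $C_3$ is large, it follows that $U_\gamma\ge3k\ell-C(1+b)z$.

Using (5.7) in Case 1 and $\operatorname{cost}(\gamma)\le k\log p$ in Case 2, we get $V_\gamma\ge(k+b)(\Lambda-Cz)$. This is at least $\Lambda/2$ when $C_2$ is large. Let $O$ be the posterior odds against $\gamma^0$. For $C_2\ge8$, Lemma 1 and Markov's inequality give
$$P_*(O>e^{-\Lambda/4})\le Cne^{-\Lambda/4}+Ce^{-z}\le Ce^{-z}.$$
The likelihood ratio of the true law to $P_*$ has second moment $\exp(\|\eta\|^2/\sigma_0^2)\le e^{z/2}$. By Cauchy–Schwarz, the same event has true probability at most $Ce^{-z/4}$. ∎

For $k\ge1$, let $D$ belong to the move from $\gamma$ to $\gamma^0$. Put $\Sigma=D^TD$ and $\tilde\beta=\sqrt n\,\beta_A^0/\sigma_0$. Given $B^\circ\subset B$, let $D^\circ$ and $\Sigma^\circ$ be the same matrices for the model $(\gamma\cap\gamma^0)\cup B^\circ$.

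**Lemma 3.** *Assume (5.6). Assign to each $\gamma$ with $k\ge1$ a set $B^\circ\subset B$, a positive definite matrix $K$, and a possible value $W$ of the matrix in (2.3). Suppose that:*

*(a) $K$ and $W$ depend only on $(A,B^\circ)$, and at most $\exp\{2z(k+b^\circ)\}$ pairs $(A,B^\circ)$ of sizes $(k,b^\circ)$ occur;*

*(b) $\tilde Z$ has full column rank, $\Sigma\preceq K^{-1}$, and $\Sigma-\Sigma^\circ\preceq\omega K^{-1}$ with $\omega=\min\{1,z/\log p\}$.*

*Put $H=(W^{-1}+K^{-1})^{-1}$ and $M=H^{1/2}K^{-1}H^{1/2}$, and fix $\delta\in(0,1/2]$. With $P_*$-probability at least $1-Ce^{-z}$, all these $\gamma$ satisfy*
$$2\log\mathrm{BF}_\gamma\ge(1-\delta)\tilde\beta^TH\tilde\beta-(1+\delta)\operatorname{tr}\psi(-M)-6k\Lambda-C(k+b)z/\delta,$$
*where $C$ is absolute.*

*Proof.* Let $\hat\beta=D^TY/\sigma_0=\tilde\beta+D^Te$. The value $Q=DWD^T$ has probability at least $8^{-k\Lambda}/2$, which accounts for the term $6k\Lambda$. By the Woodbury identity,
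$$2\log\mathrm{BF}(Q)=\hat\beta^T(W^{-1}+\Sigma)^{-1}\hat\beta-\log\det(I+W\Sigma).$$
We have $(W^{-1}+\Sigma)^{-1}\succeq H$. Concavity of $\log\det$, applied at $W^{-1}+K^{-1}$, gives
$$\log\det(I+W\Sigma)\le\operatorname{tr}\psi(-M)+\operatorname{tr}(H\Sigma).$$
With $u=H^{1/2}\tilde\beta$ and $F=DH^{1/2}$, it follows that

$$2\log\mathrm{BF}(Q)\ge\|u+F^Te\|^2-\|F\|_{HS}^2-\operatorname{tr}\psi(-M).\tag{5.8}$$

Put $T^\circ=\gamma^0\cup B^\circ$. The matrices $D$ and $D^\circ$ have the same inner products with $Z_{T^\circ}$, so $D^\circ=P_{T^\circ}D$. Write $F=F^\circ+F^1$ with $F^\circ=D^\circ H^{1/2}$. The two parts have orthogonal ranges, and
$$F^{\circ T}F^\circ\preceq M\preceq I,\qquad F^{1T}F^1\preceq\omega M.$$
Let $\Theta=\|u\|^2+\operatorname{tr}\psi(-M)$ and $u'=u+F^{\circ T}e$. Recall that $\|M\|_{HS}^2\le2\operatorname{tr}\psi(-M)$.

Apply (5.3) and (5.2) with $y_1=4z(k+b^\circ)$, and take a union bound over $(A,B^\circ)$. This gives
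$$\|u'\|^2-\|F^\circ\|_{HS}^2\ge\|u\|^2-C\sqrt{y_1\Theta},\qquad u'^TMu'\le8(\Theta+y_1).$$
The vector $F^{1T}e$ is independent of $u'$. Apply (5.3) conditionally on $u'$ with $y_2=z+2(k+b)\log p$, and take a union bound over $\gamma$. Then
$$\|u'+F^{1T}e\|^2-\|F^1\|_{HS}^2\ge\|u'\|^2-C\sqrt{\omega y_2(\Theta+y_1)}.$$
Both $y_1$ and $\omega y_2$ are at most $4(k+b)z$. The two square-root terms therefore sum to at most $\delta\Theta+C(k+b)z/\delta$. Substitute in (5.8). ∎

For $x>0$ define
$$v_x(y)=\min\{(x/N)^{1+1/a},\ aRy^{-a-1}\},\qquad y\ge0,$$
and put $v_x=0$ for $x\le0$. Let $k_x$ be the point where the two expressions agree. For $x>0$,

$$\int_0^\infty v_x=x,\qquad\int_y^\infty v_x\le Ry^{-a}\ \text{ with equality for }y\ge k_x,\qquad\int_0^\infty\psi(v_x)=\Psi(x).\tag{5.9}$$

The first two statements follow by integration. In the third, both sides vanish as $x\downarrow0$ and have derivative $v_x(0)/(1+v_x(0))$ in $x$.

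**Lemma 4.** *Fix an integer $L\ge0$, $\kappa'\in(0,1]$ and $\delta\in(0,1/2]$, and suppose $m>L$. Let $\lambda_l\ge0$ vanish for $l\le L$. Suppose $\sum_l\lambda_l\ge x$ for some $x\le n$, and $\sum_{l>i}\lambda_l\le Ri^{-a}$ for all $i\ge1$. There is $w\in\mathcal W$, with $w_l=n$ for $l\le L$, such that $\alpha_l=w_l/(w_l+\kappa')$ satisfies*
$$\sum_{L<l\le m}\{(1-\delta)\kappa'\alpha_l\lambda_l-(1+\delta)\psi(-\alpha_l)\}\ge\frac{(1-\delta)^2(1-1/n)^2\kappa'^2}{(1+\delta)n^{3/\Lambda}}\Psi(x)-Rm^{-a}-C\log n .$$

*Proof.* Put $\alpha(y)=v_x(y)/(1+v_x(y))$ and $\alpha_l^*=\alpha(l-1)$. We first show that

$$\sum_{L<l\le m}\{\alpha_l^*\lambda_l-\psi(-\alpha_l^*)\}\ge\Psi(x)-Rm^{-a}-C\log n.\tag{5.10}$$

This is trivial for $x\le0$. For $x>0$, the difference $\alpha_i^*-\alpha_{i+1}^*$ is nonnegative, and it vanishes unless $i>k_x$. For such $i$ we have $\sum_{l\le i}\lambda_l\ge x-Ri^{-a}=\int_0^iv_x$. Summation by parts gives $\sum_l\alpha_l^*\lambda_l\ge\int\alpha v_x$. By monotonicity,
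$$\sum_l\psi(-\alpha_l^*)\le\log(1+v_x(0))+\int\psi(-\alpha).$$
Now (5.10) follows from (5.9) and the identity $\alpha v_x-\psi(-\alpha)=\psi(v_x)$.

It remains to shrink the weights and round them into $\mathcal W$. Put
$$\tau=\frac{(1-\delta)(1-1/n)\kappa'}{(1+\delta)n^{3/\Lambda}}<1 .$$
Let $w_l^\circ=n$ for $l\le L$, and $w_l^\circ=\min\{n,\kappa'\tau\alpha_l^*/(1-\tau\alpha_l^*)\}$ otherwise. On each block, replace $w^\circ$ by its first value. This enlarges each upper level set by a factor of at most $n^{1/\Lambda}$. Then round up to the grid, obtaining $w\in\mathcal W$. We have $\alpha_l\ge(1-1/n)\tau\alpha_l^*$.

The increasing function $\vartheta(v)=\psi(-v/(1+v))$ has derivative $v/(1+v)^2$. Hence $\vartheta(v)\le v^2/2$, and $\vartheta(rv)\le r^2\vartheta(v)$ for $r\ge1$. Also $\psi(-\tau\alpha)\le\tau^2\psi(-\alpha)$. Since $n^{3/\Lambda}\le e^3$,
$$\sum_{l\le m}\psi(-\alpha_l)\le m\,\vartheta\Big(\frac1{n\kappa'}\Big)+n^{3/\Lambda}\sum_{l\le m}\vartheta\Big(\frac{w_l^\circ}{\kappa'}\Big)\le C\log n+n^{3/\Lambda}\tau^2\sum_{L<l\le m}\psi(-\alpha_l^*).$$
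The sum in the lemma is thus at least $(1-\delta)(1-1/n)\kappa'\tau$ times the left side of (5.10), minus $C\log n$. ∎

The last lemma concerns mixing designs. Given $r_0$, the *clusters* of a finite set $T$ are its maximal runs with consecutive gaps at most $r_0$. Let $G_T$ be the Gram operator of $(\varphi_l(X_j))_{j\in T,\,l\ge1}$. Given $L$, obtain $\tilde G_T$ by setting to zero each entry between different variables, unless they share a cluster and both frequencies are at most $L$. Then $\tilde G_T\succeq\kappa I$, and $\tilde G_T$ is the identity on frequencies above $L$. Put $\hat G_T=n^{-1}Z_T^TZ_T$. In comparisons with $\hat G_T$, the other operators are restricted to $l\le m$.

**Lemma 5.** *Let Assumptions A.1 and A.2 hold, and fix $\delta\in(0,1/2)$. For all sufficiently large fixed $L$ and $r_0$, we have $G_T\succeq(1-\delta)\tilde G_T$ for every $T$. With probability tending to one, all $T\subset\{1,\dots,p\}$ with $|T|\le2t$ satisfy*

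$$\|\hat G_T-G_T\|\le\delta_n:=C\sqrt{t^2m\log p/n},\qquad(1-\delta)\tilde G_T\preceq\hat G_T\preceq(1+\delta)\tilde G_T.\tag{5.11}$$

*Proof.* Let $\Pi_L$ project onto the first $L$ frequencies. Bounding norms by block row sums gives $\|G_T\|\le1+2\sum_r\rho(r)$ and
$$\|G_T-\tilde G_T\|\le2\sum_r\|\Gamma_r-\Pi_L\Gamma_r\Pi_L\|+2\sum_{r>r_0}\rho(r).$$
By compactness and dominated convergence, this is at most $\delta\kappa/2$ for large $L$ and $r_0$.

We use the matrix Bernstein inequality [18]. If $\Xi_i$ are independent centered symmetric $d\times d$ matrices with $\|\Xi_i\|\le U$ and $\|\sum_iE\Xi_i^2\|\le v$, then
$$P\Big(\Big\|\sum_i\Xi_i\Big\|\ge y\Big)\le2d\exp\{-y^2/(2v+2Uy/3)\}.$$
For $n(\hat G_T-G_T)$ we may take $U=Ctm$ and $v=Cntm$. A union bound over $T$ proves the first part of (5.11). The second follows because $\delta_n\to0$. ∎

### Proof of Proposition 3.1

By the definition of $\rho$,

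$$E\Big\{\sum_{j\in J}g_j(X_j)\Big\}^2\ge\sum_{j\in J}\Big(1-\sum_{i\in J\setminus\{j\}}\rho(|i-j|)\Big)\|g_j\|^2.\tag{5.12}$$

This proves the first case. For a Markov chain, $\Gamma_r=\Gamma_1^r$, so $\rho(r)\le\rho^r$ with $\rho=\rho(1)$. The block Toeplitz Gram operator has symbol
$$(I-e^{i\omega}\Gamma_1)^{-1}(I-\Gamma_1\Gamma_1^*)(I-e^{-i\omega}\Gamma_1^*)^{-1}\succeq\frac{1-\rho}{1+\rho}\,I,$$
which gives the lower bound. ∎

### Proof of Theorem 3.2 (i)

Choose $z=o(\Lambda)$ so that the sum displayed in Assumption A.2 is $o(z)$. Then (5.6) holds and $m\to\infty$. Also $E\|\eta\|^2\le Cnsm^{-a}=o(z)$. Fix $\delta>0$ with $\varepsilon':=1-6\delta-1/(1+\varepsilon)>0$, and take $L$ and $r_0$ from Lemma 5. Condition on a design satisfying (5.11) and $\|\eta\|^2\le\sigma_0^2z/2$. By Lemma 2 it suffices to verify (5.7).

**Step 1: the hypotheses of Lemma 3.** Join $i$ and $j$ when $|i-j|\le r_0$ or $\rho(|i-j|)>1/n$. This graph has degree at most $Cn$. Let $B^\circ$ consist of the elements of $B$ that are connected to $\gamma^0$ within $T$. Such a set can be listed so that each element is adjacent to $\gamma^0$ or to an earlier element. There are thus at most $(Ctn)^{b^\circ}\le n^{2b^\circ}$ possibilities of size $b^\circ$, and at most $n^k$ possibilities for $A$. This gives the count in (a).

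Call a cluster of $T$ *isolated* if it lies in $A$. The isolated clusters are determined by $(A,B^\circ)$. Let $K/(1-\delta)$ be block diagonal, with the following blocks:

- $G_J$ restricted to frequencies $l\le L$, for each isolated cluster $J$;
- $\kappa I$ on the frequencies $l\le L$ of the other variables in $A$;
- $I$ on all frequencies $l>L$.

By (5.11), $\hat G_T\succeq K\oplus(1-\delta)\kappa I$. Hence $\Sigma=(\hat G_T^{-1})_{AA}\preceq K^{-1}$.

The block of $\hat G_T$ between $T^\circ=\gamma^0\cup B^\circ$ and $T\setminus T^\circ$ has norm at most $\delta_n+2t/n\le C\delta_n$. Since $\hat G_T\succeq\kappa I/2$, block inversion gives $\|\Sigma-\Sigma^\circ\|\le C\delta_n^2=o(z/\log p)$. As $\|K\|\le C$, hypothesis (b) follows.

**Step 2: the evidence against $\gamma$.** Put $x=(1+\varepsilon)x_n$, which is $o(n)$. Let $g_j=(\sqrt n/\sigma_0)\Pi_Lf_j^0$. Choose $w_j$ by Lemma 4, applied with $\kappa'=1-\delta$, with $\lambda_l=n(\beta_{jl}^0)^2/\sigma_0^2$ for $l>L$, and with $x-\|g_j\|^2$ in place of $x$.

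On the frequencies $l\le L$ we have $W=nI$. There $H\succeq(1-\delta)K$, and the contribution to $\operatorname{tr}\psi(-M)$ is at most $Ck\log n$. On the frequencies $l>L$ we have $H=\operatorname{diag}(\kappa'\alpha_{jl})$ and $M=\operatorname{diag}(\alpha_{jl})$. Since $n^{3/\Lambda}\to1$, Lemmas 3 and 4 give
$$\log\mathrm{BF}_\gamma\ge\tfrac12(1-6\delta)\mathcal E_\gamma-Ck\Lambda-C(k+b)z,$$
where
$$\mathcal E_\gamma=\sum_{J\text{ isolated}}\Phi(x;J,g)+\sum_{\text{other }j\in A}\{\kappa\|g_j\|^2+\Psi(x-\|g_j\|^2)\}.$$
Let $\iota$ be the number of isolated clusters. By (3.4) and the inequalities preceding it,
$$\mathcal E_\gamma\ge2\iota(1+\varepsilon)\log p\qquad\text{and}\qquad\mathcal E_\gamma\ge\kappa k\Psi(x)\ge2\kappa k\log p .$$

**Step 3: the prior cost.** Order $A$ by growing each cluster from an element of $\gamma$ if it contains one, and from any of its elements otherwise. At most $\iota$ distances in (2.2) then exceed $r_0$. Thus
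$$\operatorname{cost}(\gamma)\le\iota\log p+k\log r_0\le\frac{\mathcal E_\gamma}{2(1+\varepsilon)}+k\log r_0 .$$
Consequently
$$\log\mathrm{BF}_\gamma-\operatorname{cost}(\gamma)\ge\varepsilon'\kappa k\log p-Ck\Lambda-C(k+b)z .$$
Since $\Lambda=o(\log p)$, this proves (5.7) with $c_1=\varepsilon'\kappa/2$. ∎

### Proof of Theorem 3.2 (ii)

Put $x=(1-\varepsilon/2)x_n$, so that $\Phi(x)\le(2-\varepsilon)\log p$. Let $\delta$ be small in terms of $\varepsilon$ and $a$. Take $L\ge17/\delta^3$ and $r_0$ as in Lemma 5.

**Step 1: a cluster that is hard to find.** Choose $(J,g)$ with $|J|\le1/\kappa$ and $\Phi(x;J,g)\le(1+\delta)\Phi(x)$. Since $G_J\succeq(1-\delta)\tilde G_J$ and $\Psi$ is 1-Lipschitz,
$$\sum_{J'\text{ cluster of }J}\Phi(x;J',\Pi_Lg)\le\Phi(x;J,g)/(1-\delta).$$
Keep one cluster and translate it to start at 1. We may thus assume that $J$ has bounded diameter, that $g_j=\Pi_Lg_j$, and that

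$$\Phi(x;J,g)\le\frac{1+\delta}{1-\delta}(2-\varepsilon)\log p.\tag{5.13}$$

Put $l_0=L$ and $l_{i+1}=l_i+\lfloor\delta l_i\rfloor$, stopping at the last value not exceeding $m$. There are $O(\log n)$ blocks $(l_i,l_{i+1}]$, of sizes $d_i\ge16/\delta^2$. Write $v^{(j)}=v_{x-\|g_j\|^2}$. Let $h_j$ be a random function supported on these blocks. Its coefficient vector on block $i$ is uniform on the sphere of squared radius $d_i(1+\delta)^{-a}v^{(j)}(l_{i+1})$, independently over $i$ and $j$. Set $f_j=\sigma_0n^{-1/2}(g_j+h_j)$.

These functions satisfy (3.1). For $l_i\le k<l_{i+1}$, (5.9) bounds the energy of $h_j$ above frequency $k$ by $R\{(1+\delta)l_i\}^{-a}\le Rk^{-a}$. For $k<L$, it suffices that $\|g_j+h_j\|^2=O(x_n)=o(R)$.

They also meet the signal condition. On each block $v^{(j)}$ varies by a factor of at most $(1+\delta)^{a+1}$. Its integral beyond the last block is $O(Rm^{-a})=o(x_n)$. Its integral over $[0,L]$ is at most $Lx/k_x=o(x_n)$, since $x=o(n)$ implies $k_x\to\infty$. Hence
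$$\|g_j+h_j\|^2\ge(1+\delta)^{-2a-1}x-o(x_n)\ge(1-\varepsilon)x_n .$$

**Step 2: a Gaussian comparison experiment.** Let $\tilde\beta$ be the coefficient vector of $(g_j+h_j)_{j\in J}$. Consider observing
$$\mathsf y=\{(1+\delta)\tilde G_J\}^{1/2}\tilde\beta+e,$$
and let $\mathrm{LR}$ be the likelihood ratio of this mixture against pure noise. The frequencies $l\le L$ contribute a normal term to $\log\mathrm{LR}$. Under the mixture its variance is $(1+\delta)E\{\sum_jg_j(X_j)\}^2$, and its mean is half of that.

Each remaining block $\mathsf y_{ji}$ has a signal uniform on a sphere of squared radius $d_iv_{ji}$, with $v_{ji}\le v^{(j)}(l_{i+1})$. By (5.9),
$$\sum_id_i\psi(v_{ji})\le\Psi(x-\|g_j\|^2).$$
For $U$ uniform on the unit sphere, $E_U\exp(r\langle\mathsf y_{ji},U\rangle)$ increases with $r\ge0$. Also $\inf_{d\ge1}P(d\le\chi_d^2\le d+\sqrt d)>0$. Comparison with the prior $N(0,v_{ji}I)$ therefore bounds the log likelihood ratio of the block by
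$$\frac12\Big\{\frac{v_{ji}}{1+v_{ji}}\|\mathsf y_{ji}\|^2-d_i\log(1+v_{ji})\Big\}+\frac12v_{ji}\sqrt{d_i}+C .$$
Under the mixture, the first term has mean $d_i\psi(v_{ji})/2$ and variance at most $2d_i\psi(v_{ji})$.

If $v_{ji}>1$, then $v_{ji}\sqrt{d_i}\le\delta d_i\psi(v_{ji})$. Otherwise $v_{ji}\sqrt{d_i}\le2\{d_i\psi(v_{ji})\}^{1/2}$, and these terms sum to $O(\sqrt{\log n\log p})=o(\log p)$. By independence, Chebyshev's inequality and (5.13), with probability tending to one under the mixture,

$$\log\mathrm{LR}\le\tfrac12(1+\delta)\Phi(x;J,g)+o(\log p)\le(1-\varepsilon/4)\log p.\tag{5.14}$$

**Step 3: translating the cluster.** Let $\mathbb P_r$ be the law of the data when the random functions $f_j$ are placed on $J+r$. At least $p/2$ shifts $r$ are available. Let $\mathbb P_\emptyset$ be the law with no signal.

On the event (5.11), stationarity shows that $O_r=n^{-1/2}Z_{J+r}\{(1+\delta)\tilde G_J\}^{-1/2}$ is a contraction. With independent standard normal $e'$, the vector
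$$\sigma_0\{O_r\mathsf y+(I-O_rO_r^T)^{1/2}e'\}$$
has the conditional law of $Y$ under $\mathbb P_r$. If $\mathsf y$ is pure noise, it has the law of $Y$ under $\mathbb P_\emptyset$. So (5.14) gives, uniformly in $r$,
$$\mathbb P_r(\hat\gamma=J+r)\le o(1)+p^{1-\varepsilon/4}\,\mathbb P_\emptyset(\hat\gamma=J+r).$$
The events on the right are disjoint, so the average over $r$ tends to zero. For each $n$, some shift and some realization of $(f_j)$ have success probability no greater than this average. ∎

### Proof of Proposition 3.3

Put $\Psi_c(x)=\int_0^x\min\{\Psi'(y),c\}\,dy$. By convexity, $\inf_{y\ge0}\{cy+\Psi(x-y)\}=\Psi_c(x)$. In particular, the infimum in (3.3) over singletons is $\Psi(x)$. For $|J|\ge2$, let $i$ and $j$ be the least and greatest elements of $J$.

(i) If $\sum_r\rho(r)\le1/2$, then (5.12) is at least $(\|g_i\|^2+\|g_j\|^2)/2$. Hence $\Phi(x;J,g)\ge2\Psi_{1/2}(x)\ge\Psi(x)$.

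For the second claim, fix $0<u<1/20$. Take a stationary standard Gaussian sequence with correlations $c_1=1/2+u$, $c_2=2u$, and $c_r=0$ for $r>2$. It exists because $1+2c_1\cos\omega+2c_2\cos2\omega\ge2u$. Transform it to uniform marginals and use the trigonometric basis. In the Hermite basis, $\Gamma_r$ is diagonal with eigenvalues $c_r^d$, $d\ge1$. For $d\ge2$ we have $1-2(c_1^d+c_2^d)\ge2u$. So Assumption A.1 holds with $\kappa=2u$. Finally $\sum_r\rho(r)=1/2+3u$, and $\kappa_*\le2(1-c_1)<1$.

(ii) For $|J|\ge2$ we claim that
$$E\Big\{\sum_{l\in J}g_l(X_l)\Big\}^2\ge(1-\rho)(\|g_i\|^2+\|g_j\|^2).$$
If $j=i+1$, this is (5.12). Otherwise, condition on $X_{i+1},\dots,X_{j-1}$. The two end terms are then independent, with expected conditional variances at least $(1-\rho^2)\|g_i\|^2$ and $(1-\rho^2)\|g_j\|^2$. This proves the claim. Equality holds for an adjacent pair with equal norms and correlation $-\rho$. Both formulas follow.

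(iii) Suppose $\log p=o(N)$. The root $x$ of $\Psi(x)=2\log p$ is then $o(N)$, so $\Psi'(x)\le\kappa$ eventually. Thus $\Phi(x)\ge\Psi_\kappa(x)=\Psi(x)$ and $x_n=x$. Now use $\Psi(x)\sim x^{2+1/a}/\{(2+1/a)N^{1+1/a}\}$.

Suppose $N=o(\log p)$. Then $\Psi(y)=y-o(x_n)$ uniformly on $[0,x_n]$. Since only $|J|\le1/\kappa$ matters,
$$\frac{\Phi(x_n)}{x_n}\to\inf_{J,g}\Big[E\Big\{\sum_{j\in J}g_j(X_j)\Big\}^2+\sum_{j\in J}(1-\|g_j\|^2)_+\Big].$$
This infimum is at most $\kappa_*$. For the reverse inequality, add $(1-\|g_j\|^2)_+^{1/2}\varphi_l$ to each $g_j$ and let $l\to\infty$. All cross terms involving $\varphi_l$ vanish by compactness. The norms tend to $\max\{1,\|g_j\|\}$, and the second moment of the sum tends to the expression in brackets. ∎

### Proof of Theorem 3.4

Apply Lemma 3 with $\delta=1/2$, $B^\circ=B$ and $K=\kappa I$. The coefficient of $(k+b)z$ is then an absolute constant, which we use as $C_1$ in Lemma 2. Put $z=\Lambda/C_2$.

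If $C_0\ge C_2$, then $z\ge\log p+s^2m^2/n$. Together with Assumption B.2 and $tm\le n/2$, this gives (5.6) and the count in (a). Hypothesis (b) follows from Assumption B.1, since $\Sigma^\circ=\Sigma$. By Cauchy–Schwarz, $E\|\eta\|^2\le C_\beta ns^2m^{-a}=o(z)$.

Put $x=C_0\sigma_0^{-2}\{\Lambda+(n\Lambda^a)^{1/(2a+1)}\}$. Then $x=o(n)$, and $x\le n\theta_n^2/\sigma_0^2$ by (3.6). Choose each $w_j$ by Lemma 4 with $L=0$ and $\kappa'=\kappa$. We obtain
$$\log\mathrm{BF}_\gamma\ge k\{c\kappa^2\Psi(x)-C\Lambda\}-C_1(k+b)z,$$
where $c$ and $C$ do not depend on $C_0$. We have
$$\Psi(x)\ge\frac x4\min\Big\{1,\Big(\frac x{2N}\Big)^{1+1/a}\Big\},\qquad N^{1+1/a}\asymp n^{1/a}.$$
For large $C_0$, therefore, $c\kappa^2\Psi(x)-C\Lambda\ge5\Lambda$. Since $\operatorname{cost}(\gamma)\le k\Lambda$ and $\ell\le2\Lambda$, inequality (5.7) holds with $c_1=1$. Lemma 2 completes the proof. ∎
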